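# ASYMPTOTICALLY EXACT CRAMÉR-RAO BOUNDS FOR THE HYPER-PARAMETERS OF UNDERSAMPLED FACTORIZED MATRIX MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian factorized model for low-rank matrices has one precision per factor and one for the noise. We determine what linear measurements reveal about these hyper-parameters when the rank $r$ grows and the normalized variances are bounded. The sensing operator is arbitrary, provided that its rows are orthonormal, their number grows at most polynomially in $r$, and its partial traces have norm at most $r^{1-\epsilon}$.

For non-degenerate hyper-parameters, the likelihood ratios converge to those of independent Gaussian observations of the total variance and finitely many power sums. The precisions of these observations are explicit polynomials in the operator. This holds even without noise, and even when the measurements are far from Gaussian. An explicit estimator attains the resulting Cramér-Rao bound. Away from critical scalings, we obtain the exact limiting minimax risk of every continuous symmetric functional, and the exact Bayes risk of additive functionals under smooth, compactly supported hyper-priors. For noisy matrix completion at proportional rank, we find the order of the minimax risk of each higher power sum under every mask.

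***Index Terms*—** Low-rank matrices, matrix completion, hyper-parameter estimation, Cramér-Rao bounds, local asymptotic normality.

## 1. INTRODUCTION

Low-rank matrix reconstruction starts from $m$ linear measurements of a matrix $\mathbf X\in\mathbb R^{p\times q}$,

$$y_a=\operatorname{tr}(\mathbf A_a^\top\mathbf X)+n_a,\qquad \mathbf n\sim\mathcal N(\mathbf 0,\beta^{-1}\mathbf I_m).\tag{1}$$

Bayesian methods such as [2] write $\mathbf X=\mathbf L\mathbf R^\top$ with $r$ columns in each factor, and give the $i$th columns Gaussian priors of precision $\gamma_i$. The hyper-parameters $\boldsymbol\gamma$ and $\beta$ set the effective rank and the noise level. They must be learned from $\mathbf y$.

Sundin, Chatterjee and Jansson [1] derived Bayesian Cramér-Rao bounds (BCRB) for this model, including bounds for $\beta$ and for symmetric functions of $\boldsymbol\gamma$. Their information matrix comes from the joint density of $\mathbf y$, $\mathbf L$ and $\mathbf R$. For the hyper-parameters this amounts to observing the factors, so these *complete-data* bounds ignore the structure of the sensing operator. An attainable bound must use the marginal density of $\mathbf y$, as in [3] for sparse vectors. Here that density has no closed form.

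Several special cases and neighbouring problems are understood.

- Brennan, Bresler and Huang [4] studied when a masked Wishart matrix is close to Gaussian. For bipartite masks their leading condition counts closed walks of length four.
- Chételat and Wells [5] found an infinite sequence of transitions for the unmasked isotropic Wishart matrix.
- Banerjee and Ma [6] expanded likelihood ratios of fixed-rank spiked models in cycle statistics.
- Cycle statistics estimate spectral moments in [7, 8]. Khetan and Oh [8] note that they have no matching lower bound for random masks.
- Lower bounds for non-even Schatten norms are known for full noisy observation [9] and for the dimension of a linear sketch [10].

Our contribution is to compute the marginal information, with its constant, for each individual operator satisfying condition (U) below. The main result, Proposition 3, gives the limiting likelihood ratio of two non-degenerate factorized models, neither of which need be close to Gaussian. Exact risks follow for the deterministic and random cases, called BCRB-II and BCRB-III in [1].

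The proofs use the diagram formula for Appell polynomials [12], network bounds in the style of [13], the small-contraction principle for normal limits [14], and moment matching [15]. Moment-preserving paths of spectra appear in [10]. We combine these with an exact finite representation of the marginal score and a dimension-free bound on the cumulants.

### 1.1. Notations

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for the operator norm, and $\Phi$ for the standard normal distribution function. Polynomials on $\mathbb R^m$ carry the Fischer inner product

$$\langle f,g\rangle=[f(\partial)g](\mathbf 0)=\sum_\alpha\alpha!\,f_\alpha g_\alpha .$$

A homogeneous $f$ of degree $\ell$ has a symmetric coefficient tensor $\mathsf F$, with $\|f\|^2=\ell!\,\|\mathsf F\|^2$. Splitting the indices of a tensor into inputs and outputs gives a linear map, called a *flattening*. It is *proper* if both groups are non-empty.

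Limits are taken as $r\to\infty$. Constants may depend on degrees, moment orders and the fixed quantities in the assumptions. They never depend on $p,q,r,m$ or the operator.

### 1.2. The factorized model

Put $t_i=r/\gamma_i^2$ and $\sigma^2=1/\beta$. The model is then

$$\mathbf X=r^{-1/2}\sum_{i=1}^r\sqrt{t_i}\,\mathbf u_i\mathbf v_i^\top ,\tag{2}$$

with independent standard Gaussian vectors $\mathbf u_i,\mathbf v_i$. The parameter is $\theta=(\mathbf t,\sigma^2)$, and $P_\theta$ is the law of $\mathbf y$. Throughout, $\mathbf t\in[0,1]^r$ and $\sigma^2\ge0$ is bounded by a constant.

Let $\nu_{\mathbf t}$ be the empirical distribution of the $t_i$, with moments $\mu_k=r^{-1}\sum_it_i^k$. We use the coordinates

$$\eta_1=\tau=\sigma^2+\mu_1,\qquad \eta_k=\mu_k\quad(k\ge2).$$

A sequence of parameters is *regular* if $\nu_{\mathbf t}$ converges weakly to a distribution with infinite support.

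### 1.3. The sensing operator

We always assume orthonormal rows, $\operatorname{tr}(\mathbf A_a^\top\mathbf A_b)=\delta_{ab}$, as in matrix completion. For $\boldsymbol\xi\in\mathbb R^m$, let $\mathbf Z(\boldsymbol\xi)=\sum_a\xi_a\mathbf A_a$ and $\mathbf S=\mathbf Z^\top\mathbf Z$. Define

$$f_k(\boldsymbol\xi)=\frac{\operatorname{tr}\mathbf S(\boldsymbol\xi)^k}{2k\,r^{k-1}},\qquad J_k=\|f_k\|^2>0.\tag{3}$$

In particular $J_1=m/2$. Gaussian integration gives, for small $\boldsymbol\xi$,

$$\psi(\boldsymbol\xi):=\log\mathcal E\,e^{\boldsymbol\xi^\top\mathbf y}=\frac{\sigma^2\|\boldsymbol\xi\|^2}2-\frac12\sum_i\log\det\Big(\mathbf I-\frac{t_i\mathbf S}r\Big)=\sum_{k\ge1}\eta_kf_k(\boldsymbol\xi).\tag{4}$$

The two partial traces in [1, Proposition 3] enter through

$$D=\max\Big\{1,\ \Big\|\sum_a\mathbf A_a\mathbf A_a^\top\Big\|_{\rm op},\ \Big\|\sum_a\mathbf A_a^\top\mathbf A_a\Big\|_{\rm op}\Big\}.$$

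For a mask, $D$ is the largest number of observed entries in a row or column. Our exact results assume that, for a fixed $\epsilon\in(0,1)$,

$$D\le r^{1-\epsilon},\qquad m\le r^{1/\epsilon},\qquad m\to\infty.\tag{U}$$

Since $m\le D\min(p,q)$, this is an undersampled regime.

### 1.4. The marginal Cramér-Rao bound

Let $p_\theta$ be the density of $\mathbf y$. A dot denotes the derivative in a direction $\dot\theta$, and the marginal Fisher information is

$$F(\theta;\dot\theta)=\int\dot p_\theta^2/p_\theta .$$

Suppose that $\theta$ has prior density $\Pi$, and let $\mathbf z(\theta)$ be a $C^1$ vector field such that $\mathbf z\Pi$ has no boundary flux. Integration by parts and Cauchy–Schwarz give the van Trees inequality [11],

$$\mathcal E(\hat s-s)^2\ge\frac{(\mathcal E[\mathbf z^\top\nabla s])^2}{\mathcal EF(\theta;\mathbf z)+\mathcal E\big[(\operatorname{div}(\mathbf z\Pi)/\Pi)^2\big]}.\tag{5}$$

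## 2. BOUNDS FOR THE HYPER-PARAMETERS

We first show that the information is asymptotically diagonal in the coordinates $\eta_k$. All propositions are proved in the Appendix.

**Proposition 1** (Fisher information). *Fix $K\ge2$ and put $\Omega_K=\sum_{a_1,\dots,a_{2K}}\|\mathbf A_{a_1}^\top\mathbf A_{a_2}\mathbf A_{a_3}^\top\cdots\mathbf A_{a_{2K}}\|^2$.*

*(a) For every operator and every $\sigma^2>0$,*

$$F\le\sum_{k=1}^K\frac{J_k\dot\eta_k^2}{\sigma^{4k}}+\frac{C\,\Omega_K}{\sigma^{4K}r^{2K}}\|\dot{\mathbf t}\|^2 .$$

*(b) Assume (U). Uniformly over directions, over $\sigma^2\ge r^{-1/\epsilon}$ and over $\tau$ bounded away from zero,*

$$F=(1+o(1))\sum_{k=1}^K\frac{J_k\dot\eta_k^2}{\tau^{2k}}+O\big(m(D/r)^{2K}\|\dot{\mathbf t}\|^2\big).\tag{6}$$

■

From now on, under (U), $K$ is any fixed integer with $K\ge3/\epsilon^2$. Then $m(D/r)^{2K}\le r^{-5}$, and $J_k\to0$ for $k>K$ by Lemma 1.

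We next define estimators recursively by

$$\hat\eta_1=\frac{\|\mathbf y\|^2}m,\qquad\hat\eta_k=\frac1{J_k}\Big[\exp\Big(-\sum_{j<k}\hat\eta_jf_j(\partial)\Big)f_k\Big](\mathbf y).\tag{7}$$

The $\hat\eta_j$ are treated as constants when differentiating. The series terminates, so for fixed $k$ the estimator takes polynomially many operations. Put

$$\rho_k=\min\{1,(D/r)^{k-1}J_k^{-1/2}\}.$$

**Proposition 2** (Estimator). *Let $D=O(r)$ and fix $k$. Uniformly in $\theta$,*

$$\mathcal E(\hat\eta_k-\eta_k)^2=\frac{\tau^{2k}+O(D/r+\rho_k)}{J_k}.\tag{8}$$

*Suppose also that $D/r\to0$. Then any finitely many errors $\sqrt{J_k}(\hat\eta_k-\eta_k)$ with $\rho_k\to0$ are asymptotically independent and $\mathcal N(0,\tau^{2k})$.* ■

The main result says that these estimators also determine the likelihood ratio.

**Proposition 3** (Gaussian limit). *Assume (U). Let $\theta,\theta'$ be regular sequences, with zero noise allowed, and put*

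$$\Delta^2=\sum_{k=1}^K\frac{J_k}{\tau^{2k}}(\eta_k'-\eta_k)^2 .$$

*Then*

$$\operatorname{TV}(P_\theta,P_{\theta'})=2\Phi(\Delta/2)-1+o(1).\tag{9}$$

*If $\Delta$ is bounded, then under $P_\theta$,*

$$\log\frac{p_{\theta'}}{p_\theta}=\sum_{k=1}^K\frac{J_k}{2\tau^{2k}}\Big[(\hat\eta_k-\eta_k)^2-(\hat\eta_k-\eta_k')^2\Big]+o_P(1).\tag{10}$$

■

The vectors $\mathbf t$ and $\mathbf t'$ need not be close, and may have different limiting distributions. Nor need $\mathbf y$ be nearly Gaussian: if $J_2\to\infty$, then $\hat\eta_2$ separates $P_\theta$ from $\mathcal N(\mathbf 0,\tau\mathbf I)$ with vanishing error.

### 2.1. Deterministic hyper-parameters

Let $\sigma^2$ range over a compact interval $\mathcal S\subset[0,\infty)$. A single point corresponds to known noise.

**Proposition 4.** *Assume (U).*

*(a) A uniformly consistent estimator of $\eta_k$ exists if and only if $J_k\to\infty$. In that case, at every regular sequence $\theta$,*

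$$\lim_{h\to\infty}\liminf_{r\to\infty}\ \inf_{\tilde\eta}\sup_{\theta':\,\Delta\le h}\frac{J_k}{\tau^{2k}}\,\mathcal E_{\theta'}(\tilde\eta-\eta_k')^2=1,$$

*and (7) attains this value.*

*(b) Suppose that each $J_k$ tends to $0$ or $\infty$, and let $\mathcal K=\{k:J_k\to\infty\}$. Let $s(\nu,\sigma^2)$ be continuous, with the weak topology on distributions $\nu$ on $[0,1]$. Then*

$$\inf_{\hat s}\sup_\theta\mathcal E\big(\hat s-s(\nu_{\mathbf t},\sigma^2)\big)^2\to\omega^2/4,$$

*where $\omega$ is the maximum of $|s(\nu,\sigma^2)-s(\nu',\sigma'^2)|$ subject to $\eta_k=\eta_k'$ for all $k\in\mathcal K$.* ■

### 2.2. Random hyper-parameters

Let the $t_i$ be independent with a density $\pi$ on $[0,1]$ that is positive and $C^1$ on $(0,1)$. Let $\sigma^2$ be independent of them. We assume that it has a $C^1$ density $\varrho$ with finite Fisher information and compact support in $(0,\infty)$.

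**Proposition 5.** *Assume (U) and $m/r\to\infty$. Suppose that each $J_k/r$ tends to $0$ or $\infty$, and let $\mathcal L=\{k\ge2:J_k/r\to\infty\}$. Let $s=a\sigma^2+r^{-1}\sum_ig(t_i)$, where $g$ is bounded and $C^1$ on $(0,1)$. Then*

$$r\,\mathcal E\big(s-\mathcal E[s|\mathbf y]\big)^2\to\min_{\mathbf c}\operatorname{Var}_{x\sim\pi}\Big(g(x)-ax-\sum_{k\in\mathcal L}c_kx^k\Big).\tag{11}$$

■

## 3. EVALUATION FOR MATRIX COMPLETION

Let $\mathbf M\in\{0,1\}^{p\times q}$ be the mask, and let $w_k=\operatorname{tr}(\mathbf M^\top\mathbf M)^k$ count its closed walks of length $2k$. The polynomial $\operatorname{tr}\mathbf S^k$ has non-negative integer coefficients with sum $w_k$. Its unsymmetrized tensor has squared norm $w_k$. Hence

$$w_k\le4k^2r^{2k-2}J_k\le(2k)!\,w_k.\tag{12}$$

The simulations in [1] use a rank comparable to the dimensions. In that regime we can drop (U) at the cost of constants.

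**Proposition 6.** *Let $\max(p,q)=O(r)$, let $\mathcal S$ contain a positive number, and fix $k\ge2$. For large $r$ and every non-empty mask,*

$$\inf_{\hat\mu}\sup_\theta\mathcal E(\hat\mu-\mu_k)^2\asymp\min\{1,\ r^{2k-2}/w_k\}.$$

■

### 3.1. Random masks

Let $p=q=n$, and observe each entry independently with probability $d/n$. Take $n=r^{\alpha+o(1)}$ and $d=r^{\zeta+o(1)}$, where $0<\zeta<1\le\alpha$. With probability tending to one, $m\sim nd$, $D\le2d$ and $\|\mathbf M-\mathcal E\mathbf M\|_{\rm op}\le C\sqrt d$ [16]. We consider masks with these properties, which satisfy (U) for small $\epsilon$.

The top singular value of $\mathbf M$ is of order $d$ and the others are $O(\sqrt d)$. Also $w_k\ge n(m/n)^k$ by Jensen's inequality. Thus $w_k\asymp d^{2k}+nd^k$. By Proposition 4(a), for $k\ge2$ the moment $\mu_k$ is consistently estimable exactly when

$$m\gg\min\big\{nr^{1-1/k},\ (nr^2)^{1-1/k}\big\}.\tag{13}$$

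The first term is the scaling that [8] proves sufficient for the Schatten $2k$-norm of incoherent matrices. For model (2) with $r^{k-1}\ge n$, it is therefore necessary, even without noise.

### 3.2. Noise level

For these masks, $\mathcal K=\{1,\dots,\kappa\}$ and $\mathcal L=\{2,\dots,\ell\}$, where

$$\kappa=\Big\lfloor\max\Big\{\frac1{1-\zeta},\frac{\alpha+2}{2-\zeta}\Big\}\Big\rfloor,\qquad\ell=\Big\lfloor\max\Big\{\frac1{2-2\zeta},\frac{\alpha+1}{2-\zeta}\Big\}\Big\rfloor,$$

provided that the maxima are not integers.

We use a standard duality [15]. For continuous $g$, the largest value of $\int g\,d(\nu-\nu')$ over distributions that agree in a given finite set of moments is twice the uniform distance from $g$ to the span of $1$ and those monomials.

Take $s=\sigma^2$ and $\mathcal S=[0,1]$. Then $\omega$ is twice the distance from $x$ to $\operatorname{span}(1,x^2,\dots,x^\kappa)$. Markov's inequality for degree $\kappa$ states that $|P'(0)|\le2\kappa^2\max_{[0,1]}|P|$, with equality for the shifted Chebyshev polynomial [19]. Hence $\omega=\kappa^{-2}$.

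For uniform $\pi$, we use Müntz's formula [19]. The squared $L^2[0,1]$ distance from $x$ to the span of the $x^k$, $k\in\{0\}\cup\mathcal L$, is $\frac13\prod_k(\frac{k-1}{k+2})^2$. Table 1 collects the results. In every row the true risk exceeds the complete-data bound by a power of $r$.

**Table 1.** Mean square errors for the masks of Section 3.1

| Quantity | Complete-data bound | True asymptotic risk |
|---|---|---|
| $\mu_k$, $2\le k\le\kappa$, local minimax | $O\big(1/(rn)\big)$ | $\tau^{2k}/J_k$ |
| $\sigma^2\in[0,1]$, minimax | $O(1/m)$ | $1/(4\kappa^4)$ |
| $\sigma^2$, Bayes, uniform $\pi$ | $O(1/m)$ | $3/\big(r[\ell(\ell+1)(\ell+2)]^2\big)$ |

### 3.3. Numerical rank

The numerical rank of [1] is $\operatorname{nrank}(\mathbf X)=\|\mathbf X\|_*^2/\|\mathbf X\|^2$. If $r=o(\min(p,q))$, the normalized Gaussian factors are near-isometries, so

$$\operatorname{nrank}(\mathbf X)/r=(1+o_P(1))\Big(\int\sqrt x\,d\nu_{\mathbf t}\Big)^2\Big/\mu_1 .$$

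Since $\sqrt x$ is not a polynomial, there are two distributions with the same first $K$ moments and different values of $\int\sqrt x\,d\nu$. The construction in Appendix E turns them into asymptotically indistinguishable models. Thus no operator satisfying (U) allows uniformly consistent estimation of $\operatorname{nrank}(\mathbf X)/r$, even without noise.

## 4. CONCLUSION

Under (U) and at regular parameters, the sensing operator affects inference on the hyper-parameters through finitely many numbers $J_k$. Each power sum has its own detection threshold and its own attainable Cramér-Rao bound. The complete-data bounds miss these thresholds.

We have not found exact constants when $D$ is comparable to $r$. Our results also do not cover the unbounded Gamma hyper-priors of [1], or the reconstruction error of $\mathbf X$ itself.

## APPENDIX: PROOFS

### A. Cumulants and Appell polynomials

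**Lemma 1.** *Every proper flattening of the tensor of $f_k$ has operator norm at most $(D/r)^{k-1}$. Moreover, $J_k\le Cm(D/r)^{2k-2}$ and $\Omega_k\le mD^{2k-1}$.*

*Proof.* Consider a proper flattening of the unsymmetrized tensor $\operatorname{tr}(\mathbf A_{a_1}^\top\mathbf A_{a_2}\cdots\mathbf A_{a_{2k}})$. Rotate the trace so that the first index is an input and the last is an output. We build the matrix product from left to right. Transposition does not affect the following bounds.

- The first index acts by $\mathbf e_a\mapsto\mathbf A_a^\top$, an isometry.
- An intermediate output acts by $\mathbf B\mapsto(\mathbf B\mathbf A_a)_a$. Its norm is at most $\sqrt D$, since $\sum_a\|\mathbf B\mathbf A_a\|^2\le D\|\mathbf B\|^2$.
- An intermediate input acts by $(\mathbf B_a)_a\mapsto\sum_a\mathbf B_a\mathbf A_a$. This is the adjoint of a map of the previous type.
- The last index acts by $\mathbf B\mapsto(\operatorname{tr}\mathbf B\mathbf A_a)_a$, a contraction.

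The flattening is the composition of these maps, tensored with identities. Its norm is therefore at most $D^{k-1}$. Symmetrization averages such flattenings, which proves the first claim.

A flattening with one input has rank at most $m$, which gives the bound on $J_k$. Applying the inequality in the second item $2k-1$ times gives the bound on $\Omega_k$. ∎

For a real sequence $\eta$, define the Appell transform $H_\eta=\exp(-\sum_k\eta_kf_k(\partial))$ on polynomials. By (4),

$$\mathcal E_{\theta'}[H_\eta h(\mathbf y)]=\Big\langle\exp\sum_k(\eta_k'-\eta_k)f_k,\ h\Big\rangle.\tag{14}$$

**Lemma 2.** *Let $D=O(r)$, and let $h_1,\dots,h_n$ be homogeneous polynomials of fixed positive degrees. Then*

$$\mathcal E_\theta\prod_jH_\eta h_j(\mathbf y)=\mathcal G+O(D/r)\prod_j\|h_j\|,\qquad|\mathcal G|\le C\prod_j\|h_j\|.$$

*Here $\mathcal G$ sums the complete contractions that pair indices of different tensors, with weight $\tau$ per pair. For $n=2$, $\mathcal G=\tau^{\deg h_1}\langle h_1,h_2\rangle$.*

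*Proof.* The generating function of the Appell polynomials is $e^{\boldsymbol\xi^\top\mathbf y-\psi(\boldsymbol\xi)}$. Their joint moments therefore have generating function $\exp(\psi(\sum_j\boldsymbol\xi_j)-\sum_j\psi(\boldsymbol\xi_j))$.

Expanding it gives the diagram formula [12]. The expectation is a sum over partitions of all tensor indices in which every block meets at least two of the tensors. Each block is contracted with the cumulant tensor of its size.

Odd cumulants vanish, and the second is $\tau\mathbf I$. By (4) and Lemma 1, the proper flattenings of the cumulant of order $2k\ge4$ have norm at most $C(D/r)^{k-1}=O(D/r)$.

Fix a partition and any ordering of the $h_j$. Regard each block as a map from its indices in the earliest tensor it meets to its remaining indices. This flattening is proper. Regard each $h_j$ as a map from its indices in blocks that began earlier to its other indices.

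The diagram is then a composition of these maps, tensored with identities. It is bounded by the product of their operator norms, and the map of $h_j$ has norm at most $\|h_j\|$. Partitions into pairs give $\mathcal G$. Every other partition has a factor $O(D/r)$. ∎

### B. Proof of Proposition 1

Given $\mathbf V=(\mathbf v_i)$, the vector $\mathbf y$ is centered Gaussian with covariance

$$\boldsymbol\Sigma=\sigma^2\mathbf I+\frac1r\sum_it_i\mathbf Q(\mathbf v_i),\qquad[\mathbf Q(\mathbf v)]_{ab}=\mathbf v^\top\mathbf A_a^\top\mathbf A_b\mathbf v .$$

Write $\varphi_{\boldsymbol\Sigma}$ for this density and $\lambda\ge\sigma^2$ for the least eigenvalue of $\boldsymbol\Sigma$. Since $\sigma^2>0$, we may differentiate $p_\theta=\mathcal E_{\mathbf V}\varphi_{\boldsymbol\Sigma}$ and its moments under the expectation. The characteristic function is

$$\phi(\boldsymbol\xi)=\mathcal E_{\mathbf V}e^{-\boldsymbol\xi^\top\boldsymbol\Sigma\boldsymbol\xi/2}=e^{-\sigma^2\|\boldsymbol\xi\|^2/2}\prod_i\det(\mathbf I+t_i\mathbf S/r)^{-1/2}.$$

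*The score representation.* Differentiate $\log\phi$, and apply the following identity to the eigenvalues of $\mathbf S/r$:

$$\frac x{1+tx}=\sum_{k=1}^{K-1}(-t)^{k-1}x^k+\frac{(-t)^{K-1}x^K}{1+tx}.$$

This gives

$$\frac{\dot\phi}\phi=\sum_{k<K}(-1)^k\dot\eta_kf_k+\frac{(-1)^K}{2r^K}\sum_i\dot t_it_i^{K-1}\operatorname{tr}\big[\mathbf S^K(\mathbf I+t_i\mathbf S/r)^{-1}\big].$$

Under the weight $e^{-\boldsymbol\xi^\top\boldsymbol\Sigma\boldsymbol\xi/2}/\phi$, the vector $\mathbf v_i$ has covariance $(\mathbf I+t_i\mathbf S/r)^{-1}$. The last trace is thus the weighted mean of $\mathbf v_i^\top\mathbf S^K\mathbf v_i$. Fourier inversion yields the exact identity

$$\dot p_\theta=\mathcal E_{\mathbf V}\big[P_{\mathbf V}(\partial)\varphi_{\boldsymbol\Sigma}\big],\tag{15}$$

where

$$P_{\mathbf V}=\sum_{k<K}\dot\eta_kf_k+g_{\mathbf V},\qquad g_{\mathbf V}=\frac1{2r^K}\sum_i\dot t_it_i^{K-1}\,\mathbf v_i^\top\mathbf S^K\mathbf v_i .$$

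*Part (a).* Orthogonality of Hermite polynomials gives $\int(P(\partial)\varphi_{\boldsymbol\Sigma})^2/\varphi_{\boldsymbol\Sigma}=\|P(\boldsymbol\Sigma^{-1/2}\,\cdot)\|^2$. Terms of different degrees are orthogonal. Cauchy–Schwarz in (15) therefore gives

$$F\le\mathcal E_{\mathbf V}\Big[\sum_{k<K}\lambda^{-2k}J_k\dot\eta_k^2+\lambda^{-2K}\|g_{\mathbf V}\|^2\Big].\tag{16}$$

We have $\mathcal Eg_{\mathbf V}=\dot\eta_Kf_K$. The $\mathbf v_i$ are independent, and $\operatorname{Var}(\mathbf v^\top\mathbf B\mathbf v)\le2\|\mathbf B\|^2$. Hence

$$\mathcal E\|g_{\mathbf V}\|^2\le J_K\dot\eta_K^2+Cr^{-2K}\Omega_K\|\dot{\mathbf t}\|^2.\tag{17}$$

Together with $\lambda\ge\sigma^2$, this proves (a).

*Upper bound in (b).* We have $\mathbf Q\succeq\mathbf 0$ and $\mathcal E\mathbf Q=\mathbf I$. For a unit vector $\boldsymbol\xi$,

$$\mathcal E\|\mathbf Q\boldsymbol\xi\|^2\le\sum_b\big(\xi_b^2+2\|\mathbf Z(\boldsymbol\xi)^\top\mathbf A_b\|^2\big)\le3D .$$

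Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, it follows for $h>0$ that

$$\|\mathcal Ee^{-ht_i\mathbf Q/r}\|_{\rm op}\le\exp\big(-ht_i/r+3Dh^2/(2r^2)\big).$$

Independent symmetric $m\times m$ matrices satisfy $\mathcal E\operatorname{tr}e^{\sum_i\mathbf Y_i}\le m\prod_i\|\mathcal Ee^{\mathbf Y_i}\|_{\rm op}$ [17]. Applying Markov's inequality and optimizing $h$ gives

$$\Pr(\lambda<\tau-x)\le m\,e^{-rx^2/(6D)}.\tag{18}$$

For $x=r^{-\epsilon/4}$, this probability decays faster than every power of $r$. On the exceptional event we use $\lambda\ge r^{-1/\epsilon}$, Cauchy–Schwarz, and the Gaussian hypercontractive bound $\mathcal E\|g_{\mathbf V}\|^4\le C(\mathcal E\|g_{\mathbf V}\|^2)^2$.

We may therefore replace $\lambda$ by $\tau$ in (16) at the cost of a factor $1+o(1)$. Now apply (17) and Lemma 1.

*Lower bound in (b).* Let $h=\sum_{k\le K}\tau^{-2k}\dot\eta_kf_k$ and $E=\sum_{k\le K}\tau^{-2k}J_k\dot\eta_k^2$. Differentiating (14) gives $\int\dot p_\theta\,H_\eta h=E$. Lemma 2 gives $\mathcal E(H_\eta h)^2=(1+O(D/r))E$. Cauchy–Schwarz then yields $F\ge(1-o(1))E$. ∎

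### C. Proof of Proposition 2

Put $\bar f_k=f_k/\sqrt{J_k}$, $U_k=H_\eta\bar f_k(\mathbf y)$ and $e_k=\sqrt{J_k}(\hat\eta_k-\eta_k)$. Definition (7) says that $H_{\hat\eta}\bar f_k(\mathbf y)=0$. Since $H_{\hat\eta}=H_\eta\exp(-\sum_je_j\bar f_j(\partial))$, we obtain

$$e_k=U_k+\sum_{n=1}^k\frac{(-1)^n}{n!}\sum_{j_1,\dots,j_n<k}e_{j_1}\cdots e_{j_n}\,H_\eta\big[\bar f_{j_1}(\partial)\cdots\bar f_{j_n}(\partial)\bar f_k\big](\mathbf y).$$

Each bracket is a deterministic homogeneous polynomial of norm $O(\rho_k)$. Indeed, the first differentiation applies a proper flattening of $\bar f_k$, which has norm at most $\rho_k$ by Lemma 1. The later ones are bounded by Cauchy–Schwarz.

Lemma 2, Hölder's inequality and induction on $k$ now give, for every fixed $n$,

$$\|e_k\|_{L^n}\le C,\qquad\|e_k-U_k\|_{L^n}\le C\rho_k.\tag{19}$$

Since $\mathcal EU_k^2=\tau^{2k}+O(D/r)$, this proves (8).

For normality, apply Lemma 2 to a product of the $U_k$. Suppose that a pairing has a connected component with at least three tensors. Then some tensor is joined to two different others, and we order it between them. It acts through a proper flattening, so the diagram is $O(\max_k\rho_k)=o(1)$.

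The remaining diagrams match tensors of equal degree two by two. They give the moments of independent $\mathcal N(0,\tau^{2k})$ variables. The method of moments and (19) finish the proof. ∎

### D. Proof of Proposition 3

**Lemma 3.** *Fix $K$, and let $\mathbf t,\mathbf t'$ be regular. The following hold for large $r$.*

*(a) There is a constant $c>0$ such that every $\mathbf d\in\mathbb R^K$ with $\|\mathbf d\|\le c$ can be added to $(\mu_1,\dots,\mu_K)$ by moving $\mathbf t$ within $[0,1]^r$. The move is smooth in $\mathbf d$, vanishes at $\mathbf d=\mathbf 0$, and has bounded derivatives in each coordinate.*

*(b) There is a piecewise $C^1$ path $\mathbf t(u)$, $0\le u\le1$, from $\mathbf t$ to $\mathbf t'$ in $[0,1]^r$ on which $\mu_1,\dots,\mu_K$ are affine and $\|\dot{\mathbf t}\|\le Cr$.*

*Proof.* (a) Replace $t_i$ by $t_i+\sum_{j=1}^Kc_jt_i^j(1-t_i)$. This lies in $[0,1]$ whenever $\sum_j|c_j|\le1$. At $\mathbf c=\mathbf 0$, the Jacobian of $\mathbf c\mapsto(\mu_k/k)_{k\le K}$ has entries

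$$\int x^{k-1}x^{j-1}\,x(1-x)\,d\nu_{\mathbf t}(x).$$

By regularity, this Gram matrix is uniformly positive definite. The map is a fixed polynomial in $\mathbf c$ and in finitely many moments of $\mathbf t$. The inverse function theorem therefore applies with uniform constants, and the solution depends smoothly on those moments.

(b) Move the coordinates from $t_i$ to $t_i'$ one at a time, each linearly in time $1/r$. Choose their order at random. By Hoeffding's inequality for sampling without replacement, some order keeps the first $2K$ moments within $O(r^{-1/3})$ of their affine interpolations.

Along this path the Gram matrix is within $o(1)$ of a convex combination of its endpoint values, so it stays uniformly positive definite. Apply the correction from (a) at each time to make the first $K$ moments exactly affine. The correction vanishes at both ends.

Each fixed moment of the uncorrected path has bounded derivative, so $\dot{\mathbf c}=O(1)$. The uncorrected speed is at most $r$, which gives $\|\dot{\mathbf t}\|\le Cr$. ∎

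We now prove the proposition, passing to subsequences where necessary. Put $\delta_k=\eta_k'-\eta_k$. By regularity, $\tau$ is bounded away from zero.

If $\Delta\to\infty$, then $\sqrt{J_k}|\delta_k|\to\infty$ for some $k$. By (8), $\hat\eta_k$ separates the two laws, and (9) follows.

Now let $\Delta$ converge. Since $J_1\to\infty$, we have $\tau'-\tau\to0$. Moreover,

$$\sqrt{J_k}\,|\delta_k|\,\rho_k\to0\qquad(k\le K),\tag{20}$$

because $\rho_1\to0$, while for $k\ge2$ the left side is at most $(D/r)^{k-1}$. Define

$$W=\sum_{k\le K}\tau^{-2k}J_k\delta_k(\hat\eta_k-\eta_k).$$

By (20), each term either vanishes in $L^2$ or has $\rho_k\to0$. Proposition 2 thus shows that $W$ is asymptotically $\mathcal N(0,\Delta^2)$ under $P_\theta$.

Take the path of Lemma 3(b), with noise variance $(1-u)\sigma^2+u\sigma'^2+r^{-1/\epsilon}$. Let $p_u$ be its densities. Outside the exceptional event in (18), the extra noise changes the conditional Gaussian law by Kullback–Leibler divergence $O(mr^{-2/\epsilon})=o(1)$. Therefore

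$$\|p_0-p_\theta\|_{L^1}+\|p_1-p_{\theta'}\|_{L^1}\to0.\tag{21}$$

These densities exist even at zero noise: by (18), $\det\boldsymbol\Sigma$ is a non-zero polynomial in $\mathbf V$.

Put $W_u=\sum_{k\le K}\tau^{-2k}\delta_kH_{\eta(u)}f_k(\mathbf y)$. By (6), (14) and Lemma 2 respectively, uniformly in $u$,

$$\int\frac{\dot p_u^2}{p_u}=\Delta^2+o(1),\qquad\int\dot p_uW_u=\Delta^2,\qquad\int p_uW_u^2=\Delta^2+o(1).$$

Hence $\dot p_u/p_u-W_u\to0$ in $L^2(p_u)$. By (19) and (20), also $W_u-(W-u\Delta^2)\to0$ in $L^2(p_u)$. The extra noise contributes only $O(\sqrt m\,r^{-1/\epsilon})$ to this difference. It follows that

$$\int_0^1\|\dot p_u-(W-u\Delta^2)p_u\|_{L^1}\,du\to0 .$$

Integrate the derivative of $p_ue^{-uW+u^2\Delta^2/2}$ over $u$, and use (21). For every fixed $B$,

$$\int_{|W|\le B}\big|p_{\theta'}e^{-W+\Delta^2/2}-p_\theta\big|\to0 .$$

Since $W$ is tight, $\log(p_{\theta'}/p_\theta)=W-\Delta^2/2+o_P(1)$. This is (10). Finally, $\operatorname{TV}=\mathcal E_\theta(1-p_{\theta'}/p_\theta)_+$, and the normal limit of $W$ gives (9). ∎

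### E. Proof of Proposition 4

(a) We may take $K\ge k$. Sufficiency and attainment follow from (8), since $\tau'=\tau+o(1)$ whenever $\Delta\le h$.

Suppose that $J_k$ is bounded along a subsequence. By Lemma 3(a), there are regular parameters whose first $K$ coordinates differ only in $\eta_k$, and by a fixed amount. By (9), their total variation stays away from one. This rules out uniform consistency.

If $J_k\to\infty$, use Lemma 3(a) to shift $\eta_k$ alone by $h\tau^k/\sqrt{J_k}$. By (10), the log-likelihood ratio is $hN-h^2/2+o_P(1)$, with $N$ asymptotically standard normal. For such a family, the local asymptotic minimax squared error for $h$ is at least one [18].

(b) For the upper bound, consider all pairs $(\nu,\sigma^2)$ with $|\eta_k-\hat\eta_k|\le J_k^{-1/4}$ for $k\in\mathcal K$. Output the midpoint of the range of $s$ on this set, or zero if it is empty. By (8), the set contains the truth with probability tending to one uniformly. By compactness, the range has length at most $\omega+o(1)$. Since $s$ is bounded, the risk is at most $\omega^2/4+o(1)$.

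For the lower bound, take a pair attaining $\omega$. Mix both distributions with a small proportion $x$ of the uniform law, and replace $\sigma'^2$ by $(1-x)\sigma'^2+x\sigma^2$. The constraints still hold, and both supports are now infinite.

Choose $\mathbf t,\mathbf t'$ with these limiting distributions. By Lemma 3(a), adjust $\mathbf t'$ so that the first $K$ moment differences equal their limits exactly. Then $\delta_k=0$ for $k\in\mathcal K$, so $\Delta\to0$ and $\operatorname{TV}\to0$.

For any estimator, the larger of the two risks is at least

$$\tfrac12\int\big[(\hat s-s)^2+(\hat s-s')^2\big]\min(p_\theta,p_{\theta'})\ge\tfrac14(s-s')^2(1-\operatorname{TV}).\tag{22}$$

Let $r\to\infty$ and then $x\to0$. ∎

### F. Proof of Proposition 5

Write $g(x)-ax=c_0+\sum_{k\in\mathcal L}c_kx^k+g_0(x)$, with $g_0$ orthogonal in $L^2(\pi)$ to $1$ and to these monomials. The right side of (11) is $\mathcal E_\pi g_0^2$.

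By (8), the estimator $a\hat\eta_1+c_0+\sum_{k\in\mathcal L}c_k\hat\eta_k$ has risk $(\mathcal E_\pi g_0^2+o(1))/r$. It remains to prove the lower bound when $g_0\ne0$.

Choose a non-zero $h\in C_c(0,1)$ orthogonal to $1$ and to $x^k$, $k\in\mathcal L$. Such functions can approximate $g_0$ in $L^2(\pi)$, because $C_c(0,1)$ is dense and there are finitely many constraints. Put

$$b_0(x)=-\frac1{\pi(x)}\int_0^xh\pi .$$

Then $b_0\in C_c^1(0,1)$, and $\mathcal E_\pi[b_0f']=\mathcal E_\pi[hf]$ for every $f\in C^1(0,1)$.

Fix a non-zero $\chi\ge0$ in $C_c^\infty(0,1)$, and let $b_j(x)=\chi(x)x^{j-1}$ for $j\in\mathcal L$. For $j,k\in\mathcal L$, define

$$G_{kj}=\frac1r\sum_it_i^{k-1}b_j(t_i),\qquad d_k=\frac1r\sum_it_i^{k-1}b_0(t_i).$$

Then $\mathcal E\mathbf G$ is positive definite and $\mathcal E\mathbf d=\mathbf 0$. Let $\Xi(\mathbf G)\in[0,1]$ be a smooth cutoff, equal to one near $\mathcal E\mathbf G$ and supported where $\mathbf G$ is uniformly invertible. Define the vector field

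$$z_i=\Xi\,\Big(b_0(t_i)-\sum_{j\in\mathcal L}[\mathbf G^{-1}\mathbf d]_jb_j(t_i)\Big),\qquad z_{\sigma^2}=-\frac1r\sum_iz_i .$$

Its components are bounded, and $\mathbf z\Pi$ has no boundary flux. We evaluate the three terms in (5).

*Information.* By construction, $\dot\eta_k=0$ for $k\in\{1\}\cup\mathcal L$. The other $\dot\eta_k$ are bounded and have $J_k=o(r)$. Thus (6) gives $\mathcal EF=o(r)$.

*Prior term.* The derivatives of $\Xi$ and $\Xi\mathbf G^{-1}\mathbf d$ in each $t_i$ are $O(1/r)$. Also, $\mathbf d=O(r^{-1/2})$ in $L^4$. Each sum $\sum_i(b_j\pi)'(t_i)/\pi(t_i)$ has bounded, centered, independent terms, so it is $O(r^{1/2})$ in $L^4$. Finally, $z_{\sigma^2}\varrho'/\varrho$ is bounded in $L^2$. Hence

$$\operatorname{div}(\mathbf z\Pi)/\Pi=-\Xi\sum_ih(t_i)+O_{L^2}(1).$$

Since $\Xi\to1$ in probability, its second moment is $r(\mathcal E_\pi h^2+o(1))$.

*Numerator.* We have $\mathcal E[\mathbf z^\top\nabla s]\to\mathcal E_\pi[b_0(g'-a)]=\mathcal E_\pi[hg_0]$.

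By (5), the lower limit of the left side of (11) is at least $(\mathcal E_\pi[hg_0])^2/\mathcal E_\pi h^2$. Let $h\to g_0$. ∎

### G. Proof of Proposition 6

Here $D\le\max(p,q)=O(r)$. The upper bound follows from (8) and (12), after clipping $\hat\eta_k$ to $[0,1]$.

For the lower bound, fix a positive $\sigma^2\in\mathcal S$ and start from $t_i=i/r$. Lemma 3(a), with $K=k$, gives a path of constant duration on which $\mu_1,\dots,\mu_{k-1}$ are fixed, $\dot\mu_k=1$ and $\|\dot{\mathbf t}\|^2\le Cr$.

For a mask, $\Omega_k=\mathbf 1^\top(\mathbf M^\top\mathbf M)^k\mathbf 1\le qw_k$. Proposition 1(a) and (12) give

$$F\le C(J_k+r^{1-2k}qw_k)\le CJ_k .$$

Follow the path for time $c\min(1,J_k^{-1/2})$. For small $c$, the endpoints satisfy $\operatorname{TV}\le\frac12\int\sqrt F\le\frac12$. Inequality (22) completes the proof. ∎

## REFERENCES

[1] M. Sundin, S. Chatterjee and M. Jansson, "Bayesian Cramér-Rao bounds for factorized model based low rank matrix reconstruction," in *Proc. EUSIPCO*, 2016.

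[2] S. D. Babacan, M. Luessi, R. Molina and A. K. Katsaggelos, "Sparse Bayesian methods for low-rank matrix estimation," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[3] R. Prasad and C. R. Murthy, "Cramér-Rao-type bounds for sparse Bayesian learning," *IEEE Trans. Signal Process.*, vol. 61, 2013.

[4] M. Brennan, G. Bresler and B. Huang, "De Finetti-style results for Wishart matrices: Combinatorial structure and phase transitions," arXiv:2103.14011, 2021.

[5] D. Chételat and M. T. Wells, "The middle-scale asymptotics of Wishart matrices," *Ann. Statist.*, vol. 47, 2019.

[6] D. Banerjee and Z. Ma, "Asymptotic normality and analysis of variance of log-likelihood ratios in spiked random matrix models," arXiv:1804.00567, 2018.

[7] W. Kong and G. Valiant, "Spectrum estimation from samples," *Ann. Statist.*, vol. 45, 2017.

[8] A. Khetan and S. Oh, "Spectrum estimation from a few entries," arXiv:1703.06327, 2017.

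[9] S. Thépaut and N. Verzelen, "Optimal estimation of Schatten norms of a rectangular matrix," arXiv:2111.13551, 2021.

[10] L. F. Yang, "Near-optimal bounds for sketching the Schatten norms," arXiv:2608.22247, 2026.

[11] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér-Rao bound," *Bernoulli*, vol. 1, 1995.

[12] L. Giraitis and D. Surgailis, "Multivariate Appell polynomials and the central limit theorem," in *Dependence in Probability and Statistics*, Birkhäuser, 1986.

[13] J. A. Mingo and R. Speicher, "Sharp bounds for sums associated to graphs of matrices," *J. Funct. Anal.*, vol. 262, 2012.

[14] D. Nualart and G. Peccati, "Central limit theorems for sequences of multiple stochastic integrals," *Ann. Probab.*, vol. 33, 2005.

[15] O. Lepski, A. Nemirovski and V. Spokoiny, "On estimation of the $L_r$ norm of a regression function," *Probab. Theory Related Fields*, vol. 113, 1999.

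[16] J. Lei and A. Rinaldo, "Consistency of spectral clustering in stochastic block models," *Ann. Statist.*, vol. 43, 2015.

[17] R. Ahlswede and A. Winter, "Strong converse for identification via quantum channels," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

[18] J. Hájek, "Local asymptotic minimax and admissibility in estimation," in *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 1, 1972.

[19] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*, Springer, 1995.
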